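# The Limits of Private Propensity Scores: Two Covariates Defeat Privacy-Preserving Inverse Probability Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-preserving inverse probability weighting (IPW), introduced by Lee, Gresele, Park and Muandet, fits a differentially private propensity score on one sample and uses it to estimate the average treatment effect on another. We determine how accurate any method with this design can be. Suppose that the covariates lie in the unit ball, the outcomes are bounded, and the propensity score is exactly logistic with values in $[1/5,4/5]$. Without privacy, IPW is then uniformly root-$N$ consistent. With privacy and only two covariates, for every $N$ and every finite $\epsilon$, there is a law on which the score is almost independent of treatment and outcome, except with probability about $2N\delta$. IPW then reports the wrong sign. If the coefficient vector has norm at most $B\le\infty$, the minimax error in each fixed dimension $d\ge2$ is $N^{-1/2}+N^{-1}\min\{\log^*B/\epsilon,\,1/\delta\}$, capped at one, up to logarithmic factors. With one covariate, the dependence on $B$ disappears.

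## 1 INTRODUCTION

Observational studies run on personal records, and the people in those records expect protection. Analysts, in turn, need to know how many records they must collect before a protected analysis can be trusted.

Consider a hospital that gives a drug mainly to patients with a good prognosis. A crude comparison will favour the drug even if it is harmful. The standard remedy is to estimate the *propensity score*, the probability of treatment given the covariates, and to weight, match or stratify on it [2].

The fitted score depends on patient records. Lee et al. [1] therefore proposed privacy-preserving IPW (PP-IPW). It releases a private logistic score computed from one part of the data, and then a private estimate of the average treatment effect (ATE) from the other. Their bounds on the probability of a wrong sign involve a data-dependent bias, and assume that the non-private regularised estimate has the right sign. One might hope that a better mechanism would give an unconditional sample-size guarantee under the same model. We show that none does, and we identify the best guarantee available.

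**Related Work.** Later private ATE estimators use covariate balancing [3] or propensity score blocking [4]. Others avoid privatising the score [5, 6], and [6] argues that privatising it is costly in high dimension. The lower bounds we know for private regression vanish as the sample grows in fixed dimension (e.g. [7]), or concern pure differential privacy (e.g. [8]).

The closest results concern classification. Privately learning thresholds takes a number of samples that grows like the iterated logarithm of the domain size [9, 10, 11]. Fioravanti et al. [12] extend this to partial concept classes, including the tree class of [13]. Their theorem excludes classification error $10^{-4}$ from $m$ samples when $\epsilon=10^{-3}$ and $\delta\le10^{-3}m^{-2}$.

These results leave our question open for two reasons. Overlap forbids threshold-like treatment rules, and an inaccurate score can still give an accurate ATE. We borrow the random branch from [12] and the use of Ramsey's theorem from [10, 11]. We realise the tree inside a logistic model with overlap, and show that the score carries essentially no information about the confounder, for every finite $\epsilon$ and up to the optimal order of $\delta$. A similar divide between one and two dimensions occurs in scale-free online regression [14].

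**Contributions.** We construct two-covariate laws on which a private score removes no confounding and IPW reverses the sign of the effect. We prove a lower bound for every estimator built on such a score, and an upper bound that matches it up to logarithmic factors. Under the assumptions of [1], which do not bound the coefficients, uniform consistency is possible exactly when $N\delta\to\infty$. At that level of $\delta$, a mechanism may publish records verbatim. Finally, we show that two covariates are necessary for this failure.

Section 2 gives the setting, Section 3 the results, and Section 4 their limitations. Longer proofs are in the appendices.

## 2 BACKGROUND

Throughout, $c$, $C$, $C_0$ and $C_1$ denote positive absolute constants, and $[J]=\{1,\dots,J\}$. We write $\log^*B$ for the number of times $\log_2$ must be applied to $B$ to reach a value at most one, with $\log^*\infty=\infty$.

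**Table 1: Key Quantities**

| Symbol | Description |
|---|---|
| $\epsilon,\delta$ | Privacy parameters |
| $m,n,N$ | Training, estimation and total sample sizes |
| $\tau$ | ATE, $\mathbb E[Y_1-Y_0]$ |
| $\pi_w$ | Logistic propensity score |
| $B$ | Bound on the norm of $w$ |
| $s$, $J$ | Released score and its number of values |
| $\Delta(s)$ | Association between the score and the confounder |
| $R_N(d,B)$ | Minimax error of two-stage procedures |

### 2.1 Propensity Scores in Causal Inference

Units are i.i.d. Each has covariates $X\in\mathbb R^d$, a treatment $T\in\{0,1\}$ and potential outcomes $Y_0,Y_1$. We observe $(X,T,Y)$ with $Y=Y_T$. Let $\pi_w(x)=1/(1+e^{-w^\top x})$.

**Definition 1.** For $2\le B\le\infty$, the class $\mathcal P(d,B)$ consists of the laws satisfying:

1. **Boundedness:** $\|X\|_2\le1$ and $|Y_0|,|Y_1|\le1$.
2. **Ignorability:** $T$ is independent of $(Y_0,Y_1)$ given $X$.
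3. **Correct specification:** $\mathbb P(T=1\mid X)=\pi_w(X)$ for some $w\in\mathbb R^d$ with $\|w\|_2\le B$.
4. **Overlap:** $1/5\le\pi_w(X)\le4/5$ almost surely.

Every law in $\mathcal P(d,\infty)$ meets the modelling assumptions of [1].

**Inverse Probability Weighting.** Given a fitted score $\hat\pi$ and $n$ fresh units, the IPW estimate is
$$\hat\tau_n=\frac1n\sum_{i=1}^n\left(\frac{t_iy_i}{\hat\pi(x_i)}-\frac{(1-t_i)y_i}{1-\hat\pi(x_i)}\right).$$
We compare coefficient vectors through $L(v,v')=\mathbb E|\pi_v(X)-\pi_{v'}(X)|$.

### 2.2 Differential Privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P(\mathcal A(\mathcal D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(\mathcal D')\in E)+\delta$ for all events $E$ and all datasets that differ in one record. Besides basic composition, we use five known facts.

**(P1) Group privacy** [15]. For datasets differing in at most $\nu$ records, the inequality holds with $e^{\nu\epsilon}$ in place of $e^\epsilon$ and $\nu e^{(\nu-1)\epsilon}\delta$ in place of $\delta$.

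**(P2) Exponential mechanism** [15]. Suppose each of $M$ candidates has a loss $F$ with sensitivity at most $\lambda$. Sampling with probability proportional to $e^{-\epsilon F/(2\lambda)}$ is $(\epsilon,0)$-DP. Its expected loss exceeds the minimum by at most $2\lambda\epsilon^{-1}\log M$.

**(P3) Subsampling** [16]. Running an $(\epsilon_0,\delta)$-DP algorithm on a fraction $q$ of the records, drawn without replacement, is $(\log(1+q(e^{\epsilon_0}-1)),q\delta)$-DP.

**(P4) Interior point** ([17], as stated in [18, Theorem 8]). Let $G$ be a finite ordered set. There is a $(1,\delta)$-DP algorithm that takes $C\log^*|G|\cdot\log^2(\log^*|G|/(\beta\delta))$ elements of $G$ and, with probability at least $1-\beta$, returns an element between their minimum and maximum.

**(P5) Stable release** [19]. For any statistic $f$, there is an $(\epsilon,\delta)$-DP algorithm that either returns $f(\mathcal D)$ or abstains. If $f$ is constant on all datasets within $C\epsilon^{-1}\log(1/(\beta\delta))$ changes of $\mathcal D$, it abstains with probability at most $\beta$.

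## 3 LIMITS OF PRIVACY-PRESERVING IPW

We keep the design of PP-IPW and leave both of its steps free.

**Definition 2.** A *two-stage procedure* splits the data into $\mathcal D_m$ and $\mathcal D_n$, with $m+n\le N$.

- **Stage A** maps the covariates and treatments in $\mathcal D_m$ to an output that includes a *score* $s:\mathbb R^d\to[J]$.
- **Stage B** maps this output and the triples $(s(x_i),t_i,y_i)$ from $\mathcal D_n$ to an estimate $\hat\tau$.

Each stage is $(\epsilon,\delta)$-DP in its own sample. We write $R_N(d,B)$ for the infimum of $\sup_{\mathcal P(d,B)}\mathbb E|\hat\tau-\tau|$ over such procedures with $J=2^N$.

The score need not be logistic, and Stage B may weight, match, stratify or regress on it. Some limit on precision is needed, since a single real number can encode all of $x$. For weighting estimators we remove this limit in Corollaries 5 and 7.

### 3.1 Private Scores Can Remove No Confounding

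**The Construction.** Fix integers $D,K$ and a number $\rho\in(0,1/10]$, and let $\Lambda=DK$. For signs $b\in\{\pm1\}^\Lambda$, put $\theta_j=\sum_{i\le j}b_i\rho^i$, with $\theta_0=0$, and
$$\xi_j=\tfrac12\rho^{\Lambda-j}\,(1,\theta_{j-1})\quad(j\in[\Lambda]),\qquad w=2\log3\cdot\rho^{-\Lambda}\,(\theta_\Lambda,-1).$$
The points $\xi_j$ are distinct and non-zero, and lie in the unit ball. Also $\|w\|_2\le3\rho^{-\Lambda}$. Since $w^\top\xi_j=\log3\cdot(b_j+\sum_{i>j}b_i\rho^{i-j})$ and the logistic function is $1/4$-Lipschitz,
$$\left|\pi_w(\xi_j)-\left(\tfrac12+\tfrac{b_j}4\right)\right|\le\frac\rho3.\tag{1}$$
In particular, overlap holds at every $\xi_j$. The point $\xi_j$ depends only on $b_1,\dots,b_{j-1}$, while its propensity is governed by the next sign $b_j$.

Cut $[\Lambda]$ into consecutive *blocks* $I_1,\dots,I_D$ of length $K$. For $p\in(0,1]$ and a set $z\subseteq[D]$ of size $r$, define a law $P_{b,z}$ as follows.

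- With probability $1-p$, set $X=0$ and $U=0$.
- Otherwise, draw $j$ uniformly from $\bigcup_{\ell\in z}I_\ell$, and set $X=\xi_j$ and $U=b_j$.
- Draw $T\sim\mathrm{Bernoulli}(\pi_w(X))$.

The variable $U$ is a function of $X$ and will be the confounder. Its association with a score $s$ is
$$\Delta(s)=\sum_{a\in[J]}\big|\,\mathbb E[U\,\mathbf 1\{s(X)=a\}\mid X\ne0]\,\big|.$$

Define the *reference law* of $(s(X),U,T)$ by keeping the law of $(s(X),\mathbf 1\{X\neq0\})$, redrawing $U$ as an independent fair sign when $X\ne0$, and drawing $T\sim\mathrm{Bernoulli}(1/2+U/4)$. Redrawing $U$ costs at most $\Delta(s)/2$ in total variation. Together with (1), this gives
$$\mathrm{TV}(\text{true law},\text{reference law})\le\Delta(s)/2+\rho/3.\tag{2}$$

The next lemma drives all our lower bounds. See Appendix A for the proof.

**Lemma 3.** *Let $m,J\ge1$ and $r\ge2$ be integers. Let $p\in(0,1]$, $\eta\in(0,1/10]$, $\epsilon<\infty$ and $\rho=\eta/m$. There are $D$ and $K$ with the following property. For every $(\epsilon,\delta)$-DP algorithm mapping $m$ records to a score with $J$ values, there are $b$ and $z$ such that, under $P_{b,z}$,*
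$$\mathbb P(\Delta(s)>\eta)\le\eta+2pm\delta\,\exp\!\big(2pm(e^\epsilon-1)/r\big).$$
*The records may include an outcome that is a fixed function of $(U,T)$. If $\epsilon\le1$, then $\log^*\|w\|_2\le r+\log^*(rmJ/\eta)+C_0$.*

**Theorem 4.** *Fix $m$, $J$, $\epsilon<\infty$, $\delta$ and $\eta>0$. Consider any $(\epsilon,\delta)$-DP algorithm mapping $m$ records, outcomes included, to a score with $J$ values. There is a law in $\mathcal P(2,\infty)$ with $Y_1-Y_0=-1/4$ for every unit, under which the following holds with probability at least $1-2m\delta-\eta$.*

*For a fresh unit, the law of $(s(X),T,Y)$ is within total variation $\eta$ of a law in which $s(X)$ is independent of $(T,Y)$, the treatment is a fair coin, and*
$$\mathbb E[Y\mid T=1]=-\mathbb E[Y\mid T=0]=1/8.$$

*Proof.* Let $p=1$ and $Y_t=U/2-(2t-1)/8$. Apply Lemma 3 with $\min\{\eta,1/10\}/2$ in place of $\eta$, and with $r$ so large that its bound is at most $2m\delta+\eta$. Under the reference law, $s(X)$ is independent of $(U,T)$, the treatment is fair, and $\mathbb E[U\mid T=t]=(2t-1)/2$. The claim follows from (2). ∎

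Every unit is thus harmed by $1/4$, while adjustment for the private score suggests a benefit of $1/4$. This settles the worst-case behaviour of the sign error studied in [1].

**Corollary 5.** *Fix $\omega\in(0,1/2)$ and $\eta>0$. For every $(\epsilon,\delta)$-DP algorithm mapping $m$ records to a function $\hat\pi$ with values in $[\omega,1-\omega]$, there is a law in $\mathcal P(2,\infty)$ with $\tau=-1/4$ such that, for all $n$,*
$$\mathbb P(\hat\tau_n>1/10)\ge1-2m\delta-\eta-e^{-n\omega^2/200}.$$

*Proof.* We may assume $\eta\le\omega/50$. Round $\hat\pi$ to a function $\bar\pi$ taking values in a fixed finite subset of $[\omega,1-\omega]$, so that both inverse weights change by at most $1/100$. Apply Theorem 4 to the score $\bar\pi$. Under the comparison law of that theorem, the rounded IPW summand has mean
$$\tfrac1{16}\,\mathbb E\big[1/\bar\pi+1/(1-\bar\pi)\big]\ge\tfrac14.$$
All summands are bounded by $1/\omega$. On the event of Theorem 4, the actual summand therefore has mean at least $1/4-2\eta/\omega-1/100\ge1/5$. Hoeffding's inequality finishes the proof. ∎

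The noise that PP-IPW adds to $\hat\tau_n$ has standard deviation of order $1/n$, so for large $n$ its final output also has the wrong sign.

### 3.2 Lower Bounds for the ATE

We now bound the error for a given $B$ and an arbitrary second stage. Both results are proved in Appendix B.

**Theorem 6.** *Let $d\ge2$ and $\epsilon,\delta\in(0,1]$. Let $r\ge2$ be an integer with $\log^*B>r+\log^*(100rN^2J)+C_0$, and put*
$$p=\min\left\{1,\ \frac r{4N\epsilon},\ \frac1{24N\delta}\right\}.$$
*For every two-stage procedure with $J$ score values, even one whose Stage B is not private, some law in $\mathcal P(d,B)$ has $\mathbb P(|\hat\tau-\tau|\ge p/4)\ge1/3$.*

Untrimmed or negative weights do not help.

**Corollary 7.** *Take $r$ and $p$ as in Theorem 6 with $J=(400N^2)^2$. Suppose Stage A privately releases any real function $a(x,t)$, and $\hat\tau=n^{-1}\sum_{i=1}^n a(x_i,t_i)y_i+e$, where $(a,e)$ is independent of $\mathcal D_n$. Then some law in $\mathcal P(d,B)$ has $\mathbb P(|\hat\tau-\tau|\ge p/8)\ge1/12$.*

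### 3.3 A Matching Procedure

We replace the regularised likelihood of PP-IPW by a minimum-distance criterion in the style of Yatracos [20]. On $m_1$ records, with $\mathrm{sgn}(0)=1$, let
$$F(v)=\sup_{u\in\mathbb R^d}\frac1{m_1}\sum_{i=1}^{m_1}\mathrm{sgn}(u^\top x_i)\,\big(\pi_v(x_i)-t_i\big).\tag{3}$$
Its sensitivity is at most $2/m_1$, whatever the size of $v$. Algorithm 1 combines it with the relabelling technique of [21, 22] and the coordinate-wise method of [18]. It uses the grid $G=\gamma\mathbb Z\cap[-B-\gamma,B+\gamma]$, where $\gamma=1/(md)$.

> **Algorithm 1: Near-optimal two-stage IPW** (for $B<\infty$, with $m=n=\lfloor N/2\rfloor$)
>
> **A. Private score**
>
> 1. Split $\mathcal D_m$ into halves of size $m_1=\lfloor m/2\rfloor$. Define $F$ on the first half.
> 2. Draw $m_2=\lfloor\epsilon m_1/10\rfloor$ records without replacement from the second half. Give each an independent standard logistic variable $V_i$. The *pattern* of a vector $v$ is $(\mathbf 1\{V_i\le v^\top x_i\})_{i\le m_2}$.
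> 3. For each pattern $\chi$ of a vector in $G^d$, let $F^*(\chi)$ be the minimum of $F$ over grid vectors with that pattern. Sample $\chi$ with probability proportional to $W(\chi)=e^{-\epsilon m_1F^*(\chi)/4}$.
> 4. Cut the subsample into $k$ batches of size $\lfloor m_2/k\rfloor$, with $k$ as in Appendix C. Let $v_j$ be the first vector of $G^d$, in a fixed order, that matches $\chi$ on batch $j$.
> 5. Privately choose $\hat w$ near the convex hull of $v_1,\dots,v_k$, using Lemma 12.
> 6. Release $\hat\pi$, obtained by rounding $\pi_{\hat w}$ to the nearest of $N$ equally spaced values from $1/5$ to $4/5$.
>
> **B. Private ATE**
>
> 7. Release $\hat\tau_n$ plus Laplace noise of scale $10/(n\epsilon)$.

**Theorem 8.** *Let $0<\delta\le\epsilon\le1$ and $m\ge2$. There is an $(\epsilon,\delta)$-DP estimator $\hat w$, using only the covariates and treatments of $m$ records, such that on $\mathcal P(d,B)$*
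$$\mathbb E\,L(\hat w,w)\le C\left[\sqrt{\frac dm}+\min\left\{\frac{d^8\log^5(m/\delta)\,\log^*B}{m\epsilon},\ \frac{d\log(2+m\delta)}{m\delta}\right\}\right].$$

Steps 1–5 give the first term of the minimum, and a simpler variant gives the second. See Appendix C for the proof. Combining the bounds gives our main result.

**Theorem 9.** *Let $d\ge2$, $N\ge4$, $2\le B\le\infty$ and $0<\delta\le\epsilon\le1$. Put*
$$\psi=\min\left\{1,\ \frac1{\sqrt N}+\frac1N\min\left\{\frac{\log^*B}\epsilon,\frac1\delta\right\}\right\}.$$
*Then*
$$\frac{c\,\psi}{\log^*N}\le R_N(d,B)\le Cd^8\log^5(N/\delta)\,\psi.$$
*For $B=\infty$, the sharper bounds $c\psi\le R_N(d,\infty)\le Cd\log(2+N\delta)\,\psi$ hold. In particular, for fixed $d$, we have $R_N(d,\infty)\to0$ if and only if $N\delta\to\infty$.*

*Proof.* For the upper bounds, use Theorem 8 followed by steps 6 and 7. By overlap, $\mathbb E_X|\hat\pi-\pi_w|\le L(\hat w,w)+1/N$. Given $\hat\pi$, the bias of $\hat\tau_n$ is at most ten times this quantity. The summands are bounded by $5$, so the standard deviation is at most $5/\sqrt n$ and step 7 is $(\epsilon,0)$-DP. The noise has mean absolute value $10/(n\epsilon)$. When $\psi=1$, use the estimate zero instead.

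For the lower bounds, first let $X=0$ and $Y_0=0$, and let $Y_1$ be a sign with mean either $0$ or $\vartheta$. For $\vartheta=c/\sqrt N$, the two sample laws are within total variation $1/2$. For $\vartheta=c\min\{1,1/(N\epsilon)\}$, the samples can be coupled to differ in at most $N\vartheta$ records on average. Each change moves the output law by at most $e^\epsilon-1+\delta\le3\epsilon$, so the two output laws are within $1/2$. Le Cam's two-point method gives
$$R_N(d,B)\ge c\min\{1,\ N^{-1/2}+1/(N\epsilon)\}.$$

This suffices if $\log^*B\le C_1\log^*N$. Otherwise, for $C_1$ large enough, $r=\min\{4N,\lfloor\log^*B/2\rfloor\}$ satisfies the hypothesis of Theorem 6 with $J=2^N$. That theorem and the last display then give $R_N(d,B)\ge c\psi$. ∎

**Remark.** The obstruction comes from the two-stage design. Without privacy, a near-minimiser of (3) gives IPW error $C\sqrt{d/N}$ on all of $\mathcal P(d,\infty)$, by Lemma 11. Following the sample-and-aggregate approach of [5], one can average such estimates over $k\asymp(N/\epsilon^2)^{1/3}$ disjoint batches and add Laplace noise of scale $10/(k\epsilon)$. The result is $(\epsilon,0)$-DP and has error $O(\sqrt d\,(N\epsilon)^{-1/3})$ on the same class.

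### 3.4 One Covariate

Our construction uses the smallest possible number of covariates, even if an intercept is allowed. See Appendix D for the proof.

**Theorem 10.** *Let $X$ be real, and let the propensity score have logit $w_0+w_1X$ and lie in $[1/5,4/5]$ almost surely. For $\epsilon,\delta\in(0,1]$ and $m\ge2$, there is an $(\epsilon,\delta)$-DP estimator satisfying, with no bound on $(w_0,w_1)$,*
$$\mathbb E\,L(\hat w,w)\le C\left(\frac1{\sqrt m}+\frac{\log(m/\delta)}{m\epsilon}\right).$$

Steps 6 and 7 turn this into the same rate for the ATE.

## 4 CONCLUSION

Correct specification, bounded data and strong overlap are enough for ordinary IPW. With two or more covariates and $\delta=O(1/N)$, they give no sample-size guarantee for adjustment by a private score. Any finite bound on the coefficients restores such a guarantee, and its cost is only an iterated logarithm.

The hard laws have coefficients of tower size. The lower bounds therefore describe what can be guaranteed uniformly, rather than behaviour on typical data. They also concern scores applied to units other than those used to fit them, as in PP-IPW. We make no claim of computational efficiency for Algorithm 1. The optimal dependence on $d$ and the exact logarithmic factors remain open.

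## A Proof of Lemma 3

Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{i+1}(x)=2^{\mathrm{twr}_i(x)}$. We use the Erdős–Rado theorem [23] in the form quoted in [11]. If $h>r\ge2$ and $q\ge2$, every $q$-colouring of the $r$-subsets of a set of size at least $\mathrm{twr}_r(3hq\log_2q)$ has a subset of size $h$ whose $r$-subsets all share one colour. Set
$$H=\left\lceil\frac{3re^{m\epsilon}}\eta\right\rceil,\qquad D=\big\lceil\mathrm{twr}_r\big(3(r+2H)r\log_2r\big)\big\rceil,\qquad K=\left\lceil\frac2{\eta^2}\log\frac{3D2^J}\eta\right\rceil.$$
If $\epsilon\le1$, then $D$, $K$ and $3(m/\eta)^{DK}$ are all at most $\mathrm{twr}_{r+C}(rmJ/\eta)$. This gives the bound on $\log^*\|w\|_2$.

For each block $\ell\in[D]$, whether or not it belongs to $z$, define
$$\Delta_\ell=\frac1K\sum_{a\in[J]}\Big|\sum_{j\in I_\ell}b_j\mathbf 1\{s(\xi_j)=a\}\Big|=\max_{f:[J]\to\{\pm1\}}\frac1K\sum_{j\in I_\ell}b_jf(s(\xi_j)).$$
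Let $M$ be the largest $\ell$ with $\Delta_\ell>\eta$, or $0$ if there is none. By the triangle inequality, $\Delta(s)\le r^{-1}\sum_{\ell\in z}\Delta_\ell$. Hence $M<\min z$ implies $\Delta(s)\le\eta$.

Write $\mathbb P_z$ for probability when $b$ is uniform, the records are drawn from $P_{b,z}$, and the algorithm is run on them. We will find a set $z$ for which $\mathbb P_z(M\ge\min z)$ obeys the claimed bound. Some fixed $b$ then obeys it too.

**Step 1: $M$ rarely exceeds $\max z$.** Redraw each training treatment from $\mathrm{Bernoulli}(1/2+U/4)$. By (1), the two experiments can be coupled to agree except with probability $m\rho/3=\eta/3$.

In the modified experiment, $s$ depends on $b$ only through the signs in blocks $1,\dots,\max z$. Condition on these signs and on $s$. The remaining signs are still independent and fair. Fix $\ell>\max z$ and $f$. Since $\xi_j$ depends only on earlier signs, the terms $b_jf(s(\xi_j))$ for $j\in I_\ell$ are independent fair signs. Hoeffding's inequality and a union bound over $\ell$ and $f$ give
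$$\mathbb P_z(M>\max z)\le\eta/3+D2^Je^{-K\eta^2/2}\le2\eta/3.\tag{4}$$

**Step 2: changing two blocks.** Let $z$ and $z'$ share at least $r-2$ elements. List each set in $r$ slots, so that the lists agree outside two slots. Couple the two experiments using the same $b$. For each record, also use the same choice of whether $X=0$, the same slot, the same position within the block, and the same randomness for $T$.

The datasets then differ in at most $\nu$ records, where $\nu\sim\mathrm{Binomial}(m,2p/r)$. With $\mu=2pm/r$, differentiating the generating function of $\nu$ gives
$$\mathbb E\big[\nu e^{(\nu-1)\epsilon}\big]=\mu\big(1+\tfrac{2p}r(e^\epsilon-1)\big)^{m-1}\le\mu e^{\mu(e^\epsilon-1)}.$$
Given $b$, the index $M$ is a function of $s$. Apply (P1) conditionally on the coupled data and average. For every $E\subseteq[D]$,
$$\mathbb P_z(M\in E)\le e^{m\epsilon}\,\mathbb P_{z'}(M\in E)+\kappa,\qquad\kappa=\delta\mu e^{\mu(e^\epsilon-1)}.\tag{5}$$

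**Step 3: choosing $z$.** Colour each $z=\{z_1<\dots<z_r\}$ by an index $i\in[r-1]$ that maximises $\mathbb P_z(z_i\le M\le z_{i+1})$. There is a set of size $r+2H$ whose $r$-subsets all have the same colour $i$.

Keep its $i-1$ smallest and $r-i-1$ largest elements. From the elements in between, form $H$ disjoint pairs of consecutive elements. These pairs span disjoint intervals $E_1,\dots,E_H$. Adding the $a$-th pair to the kept elements gives an $r$-set $z^a$ whose $i$-th interval is $E_a$.

By disjointness, some $a$ has $\mathbb P_{z^1}(M\in E_a)\le1/H$. Take $z=z^a$. Then (5) gives $\mathbb P_z(M\in E_a)\le e^{m\epsilon}/H+\kappa$. Since $z$ has colour $i$, each of its $r-1$ intervals obeys the same bound. Therefore
$$\mathbb P_z(\min z\le M\le\max z)\le\eta/3+r\kappa.$$
Adding (4) and using $r\mu=2pm$ proves the lemma. ∎

## B Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Give each stage $N$ records, of which it may ignore some. Apply Lemma 3 with $m=N$ and $\eta=1/(100N)$, padding the covariates with zeros if $d>2$. The hypothesis on $r$ ensures that $\|w\|_2\le B$. Since $e^\epsilon-1\le2\epsilon$, the exponent in Lemma 3 is at most one. We obtain $b$ and $z$ with
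$$\mathbb P(\Delta(s)>\eta)\le1/100+e/12<1/4.$$

Extend $P_{b,z}$ in two ways. In both, the potential outcomes are signs drawn independently of $T$ given $X$.

- In the first, $\mathbb E[Y_t\mid X]=U/2$, so $\tau=0$.
- In the second, $\mathbb E[Y_t\mid X]=(2t-1)|U|/4$, so $\tau=p/2$.

Both laws belong to $\mathcal P(d,B)$. The output of Stage A has the same distribution under both, because Stage A sees no outcomes.

Fix an output with $\Delta(s)\le\eta$. Under the reference law, both outcome models give $Y$ conditional mean $(2T-1)/4$ given $s(X)$, $T$ and $X\ne0$. Both give it mean zero when $X=0$. As $Y$ is binary, they induce the same law of $(s(X),T,Y)$.

By (2), the two actual laws of this triple are within total variation $2\eta$. The two inputs to Stage B are therefore within $2N\eta=1/50$. No estimate is at distance less than $p/4$ from both $0$ and $p/2$. Hence the two probabilities of $|\hat\tau-\tau|\ge p/4$ sum to at least $\frac34\cdot\frac{49}{50}>\frac23$. ∎

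*Proof of Corollary 7.* Define a score that records, for each $t$, the value $a(x,t)$ rounded towards zero to a multiple of $p/8$, or a flag if $|a(x,t)|>n$. Since $p\ge1/(24N)$, this score has at most $(400N^2)^2$ values.

Let $\hat\tau'$ be the estimate computed from the rounded weights, with flagged weights set to zero. Theorem 6 gives a law with $\mathbb P(|\hat\tau'-\tau|\ge p/4)\ge1/3$. Under that law, each value of $Y$ has conditional probability at least $1/4$ given $(X,T)$.

If no sampled weight is flagged, then $|\hat\tau-\hat\tau'|\le p/8$. Otherwise, condition on everything except the outcome of the first flagged unit. The two possible values of $\hat\tau$ differ by more than $2$, so $|\hat\tau-\tau|\ge1$ with conditional probability at least $1/4$. Combining the two cases gives $\mathbb P(|\hat\tau-\tau|\ge p/8)\ge\frac14\cdot\frac13$. ∎

## C Proof of Theorem 8

**Lemma 11.** *The following hold for any covariate law on $\mathbb R^d$ and any $w$.*

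*(a) The deviation $Z=\sup_v|F(v)-L(v,w)|$ satisfies $\mathbb EZ\le C\sqrt{d/m_1}$.*

*(b) Take $\ell$ independent pairs $(X_i,V_i)$. With probability at least $1-\beta$, all $v,v'$ with the same pattern on these pairs satisfy $L(v,v')\le C(d\log(2\ell)+\log(1/\beta))/\ell$.*

*Proof.* The population version of (3) is $\sup_u\mathbb E[\mathrm{sgn}(u^\top X)(\pi_v(X)-\pi_w(X))]$. It equals $L(v,w)$, with the supremum attained at $u=v-w$.

Since $\pi_v(x)=\mathbb P(V\le v^\top x)$, Jensen's inequality bounds $\mathbb EZ$ by the expected uniform deviation of the functions $\mathrm{sgn}(u^\top x)(\mathbf 1\{V\le v^\top x\}-t)$. Each of these is a fixed linear combination of four indicators from classes of VC dimension $O(d)$. The VC uniform convergence theorem gives (a).

For (b), note that $L(v,v')$ is the probability that $\mathbf 1\{V\le v^\top X\}\ne\mathbf 1\{V\le v'^\top X\}$. These disagreement sets have VC dimension $O(d)$. The claim is the standard VC bound on the probability of a set that contains no sample point. ∎

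The next lemma adapts the centre point algorithm of [18] to a fixed grid.

**Lemma 12.** *Let $h$ be the sample size in (P4) for failure probability $\beta/d$. Let $g=\lceil Cd^4(d\log(2d)+\log(dh/\beta))\rceil$ and $k=dhg$. There is a $(1,\delta)$-DP algorithm that takes $k$ points of $G^d$ and, with probability at least $1-2\beta$, returns a point within $\ell_\infty$-distance $\gamma$ of their convex hull.*

*Proof.* The *depth* of $u$ is the smallest fraction of the points contained in a closed halfspace that contains $u$. Its superlevel sets are convex, and it is positive only on the convex hull. By the centre point theorem, its maximum is at least $1/(d+1)$. Define
$$Q(a_1,\dots,a_j)=\max\{\mathrm{depth}(u):|u_i-a_i|\le\gamma\text{ for all }i\le j\}.$$
This function is quasi-concave in $a_j$, and its maximum over $a_j\in G$ is $Q(a_1,\dots,a_{j-1})$.

Split the points at random into $dh$ groups of size $g$, and let $\alpha=1/(4d(d+1))$. By VC uniform convergence for random subsets (see [18, Theorem 5]), with probability at least $1-\beta$ every group reproduces every halfspace fraction to within $\alpha$. Each group's version of $Q$ is then within $\alpha$ of $Q$.

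In round $j$, each of $h$ unused groups proposes a value $a_j\in G$ that maximises its own version of $Q(a_1,\dots,a_{j-1},\cdot)$. We apply (P4) to these proposals. Every proposal lowers $Q$ by at most $2\alpha$, and by quasi-concavity so does any value between two proposals. If all $d$ calls succeed, the final value of $Q$ is at least $1/(d+1)-2d\alpha>0$, which proves accuracy.

Each input point affects one proposal in one round, so the algorithm is $(1,\delta)$-DP. ∎

*Proof of Theorem 8.* We first analyse steps 1–5, using Lemma 12 with $\beta=1/m$. We may assume that $d\le m$ and $\log^*B\le m$, since otherwise the bound for this algorithm exceeds one. Then $\log^*|G|\le C\log^*B\cdot\log m$, and so
$$k\le Cd^6\log^4(m/\delta)\log^*B.$$
If $m_2<k$, the bound again exceeds one, and we output zero.

**Privacy of the first half.** The output depends on these records only through $\chi$. The loss $F^*$ has sensitivity at most $2/m_1$, so (P2) applies.

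**Privacy of the second half.** Fix the first half and the variables $V_i$. Let $S$ and $S'$ be subsamples that differ in one position, and let $\chi^-$ be the restriction of $\chi$ to the other positions.

Let $W^-(\chi^-)$ be the maximum of $e^{-\epsilon m_1F(v)/4}$ over grid vectors matching $\chi^-$. It is the same for $S$ and $S'$. Each $\chi^-$ has one or two extensions, and their total weight lies between $W^-(\chi^-)$ and $2W^-(\chi^-)$. Hence $\mathbb P_S(\chi^-)\le4\,\mathbb P_{S'}(\chi^-)$.

Given $\chi^-$, any two possible lists $(v_1,\dots,v_k)$ differ in at most one entry. By Lemma 12, for every output event $E$,
$$\mathbb P_S(E)\le\sum_{\chi^-}\mathbb P_S(\chi^-)\big(e\,\mathbb P_{S'}(E\mid\chi^-)+\delta\big)\le4e\,\mathbb P_{S'}(E)+\delta.$$
The sampling fraction is at most $\epsilon/10$ and $4e-1<10$, so (P3) gives $(\epsilon,\delta)$-DP.

**Accuracy.** Let $v^\circ$ attain $F^*(\chi)$. By Sauer's lemma there are at most $(m_2+1)^{d+1}$ patterns, and some grid vector is within $1/m$ of $w$. Thus (P2) gives
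$$\mathbb E\,L(v^\circ,w)\le2\,\mathbb EZ+\frac1m+\frac{Cd\log m}{m\epsilon}.$$
Each $v_j$ has the same pattern as $v^\circ$ on batch $j$. By Lemma 11(b) and a union bound, with probability at least $1-1/m$,
$$\max_jL(v_j,v^\circ)\le\frac{Cdk\log m}{m_2}.$$

With probability at least $1-2/m$, the output $\hat w$ is within Euclidean distance $1/m$ of a point $u$ in the convex hull of the $v_j$. By Carathéodory's theorem, $u$ is a convex combination of $d+1$ of them. For every $x$, the value $\pi_u(x)$ lies between the smallest and largest of the corresponding values $\pi_{v_j}(x)$. Therefore
$$L(u,v^\circ)\le(d+1)\max_jL(v_j,v^\circ).$$
The triangle inequality, the bound on $k$ and $L\le1$ give the first term of the minimum.

**The second term.** Here we use the public-sample method of [21, 24]. Take $m_2=\lfloor\delta m_1\rfloor$ in step 2. The bound is trivial if $m_2=0$. Otherwise, fix one representative in $\mathbb R^d$ for each pattern, using the subsample alone, and select among the representatives by (P2) with loss $F$.

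This is $(\epsilon,0)$-DP in the first half. It is $(0,\delta)$-DP in the second half, because each record is used with probability at most $\delta$.

By Lemma 11(b) with $\beta=1/(2m_2)$, the representative of the pattern of $w$ has expected distance at most $Cd\log(2m_2)/m_2$ from $w$ in $L$. Selection adds at most $2\,\mathbb EZ+Cd\log(m_2+1)/(m\epsilon)$. Since $\delta\le\epsilon$, this gives the second term. We use whichever algorithm has the smaller bound. ∎

## D Proof of Theorem 10

As in [25], we first find a scale and then a location. Define $F$ and $Z$ on all $m$ records with the feature vector $(1,x)$. We use (P5) four times and (P2) once, each with a fifth of the privacy budget. Let $k=\lceil C\epsilon^{-1}\log(m/\delta)\rceil$ be the radius in (P5) for $\beta=1/m$.

Let $\tilde v(\mathcal D)$ minimise $F$ to within $1/m$. For every $\mathcal D'$ within $k$ changes of the observed data, the sensitivity of $F$ gives
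$$L(\tilde v(\mathcal D'),w)\le\alpha:=2Z+(4k+1)/m.$$
Let $e_0=\inf_{a\in[0,1]}\mathbb E|\pi_w(X)-a|$ be the error of the best constant score. Suppose first that $e_0>20\alpha$. Then $\alpha<1/20$ and $w_1\ne0$. By overlap, the support of $X$ has diameter at most $3/|w_1|$.

**Localising good vectors.** Let $v=(v_0,v_1)$ satisfy $L(v,w)\le\alpha$, and put $A=\{x:|v_0+v_1x|\le3\}$. At support points outside $A$, the two scores differ by at least $0.15$. Hence $\mathbb P(X\notin A)\le7\alpha<1$.

- If $|v_1|<|w_1|/m$, then $\pi_v$ varies by at most $1/m$ on the support, so $e_0\le\alpha+1/m$.
- If $|v_1|>m|w_1|$, then $\pi_w$ varies by at most $2/m$ on $A$, so $e_0\le7\alpha+2/m$.

Both cases contradict $e_0>20\alpha$, since $\alpha\ge1/m$. Thus $\log|v_1|$ is within $\log m$ of $\log|w_1|$. As $A$ meets the support, all the centres $-v_0/v_1$, including that of $w$, lie in an interval of length $9m/|w_1|$.

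**Releasing scale and location.** Suppose a real statistic stays in an interval of length less than $\ell$ on all datasets within $k$ changes. Take two partitions of the line into cells of length $2\ell$, offset by $\ell$. In at least one of them, the cell containing the statistic is constant on these datasets. Applying (P5) to both partitions therefore returns, with probability at least $1-1/m$, a number within $2\ell$ of the statistic.

Apply this to $\log|\tilde v_1|$ with $\ell=3\log m$. We obtain $\lambda>0$ with $m^{-7}\le|w_1|/\lambda\le m^7$. Then apply it to $-\tilde v_0/\tilde v_1$ with $\ell=10m^8/\lambda$. We obtain $x_*$ with $|x_*+w_0/w_1|\le30m^8/\lambda$. (On datasets with $\tilde v_1=0$, set both statistics to zero.) It follows that
$$w_0+w_1x=u_0+u_1\lambda(x-x_*),\qquad|u_0|\le30m^{15},\quad|u_1|\le m^7,$$
and that $|\lambda(x-x_*)|\le32m^8$ on the support. A grid of mesh $m^{-9}$ for $(u_0,u_1)$ has $m^{O(1)}$ points and contains a candidate at distance $O(1/m)$ from $w$ in $L$.

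**Selection.** Take as candidates this grid, when the releases succeed, together with the constant scores on a $1/m$-grid of $[1/5,4/5]$. If $e_0\le20\alpha$, some constant has error at most $20\alpha+1/m$. Otherwise, with probability at least $1-2/m$, some candidate has error $O(1/m)$.

Selecting by (P2) with loss $F$ adds at most $2\,\mathbb EZ+C\log m/(m\epsilon)$ to the expected error. Lemma 11(a) and the definition of $\alpha$ complete the proof. ∎
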